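# Kernel regression for censored data under two α-mixing rates: sharp conditions for the uniform rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Kaplan–Meier weighted kernel regression estimator when the data and the censoring times form two independent α-mixing sequences, with polynomial exponents $\nu_1$ and $\nu_2$. We ask for which pairs $(\nu_1,\nu_2)$ it stays within the iid uniform rate of the Nadaraya–Watson estimator built on the uncensored data. Earlier results require $\min(\nu_1,\nu_2)$ to be large. We show that $\nu_2>1$ is enough, for every $\nu_1>0$ and in every dimension $d$. For $\nu_2<1$ the rate can fail for every $\nu_1$. If the lifetimes are cut at a horizon, however, the two exponents add: for the usual bandwidth the condition becomes $\nu_1+\nu_2>d+1$. This covers arbitrary censoring sequences. Examples show that the conditions are sharp up to their boundary.

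**Keywords and phrases:** Censored data · Kaplan–Meier estimator · Kernel regression · Rate of convergence · Sharp mixing condition.

**Mathematics Subject Classification:** 62G08 · 62G20 · 62N01.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be a strictly stationary sequence, where $Y_i$ is a lifetime and $X_i\in\mathbb R^d$ a covariate. Let $(C_i)$ be an independent sequence of censoring times. One observes $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbf 1\{Y_i\le C_i\}$, and wants to estimate $m(x)=\mathbb E(Y_1\mid X_1=x)$.

For complete mixing data, uniform rates for kernel estimators can be found in Liebscher [16] and Hansen [14]. For censored iid data, Carbonez *et al.* [5] weighted each uncensored response by the inverse of the Kaplan–Meier estimate of the censoring survival function. Maillot and Viallon [17] found the exact uniform rate of the kernel version, for truncated responses or under an integral condition at the endpoint of the lifetimes.

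In the dependent case, the Kaplan–Meier estimator was studied by Cai [4] and Anevski [1], and local linear regression by El Ghouch and Van Keilegom [9]. Our starting point is Guessoum and Ould-Saïd [13], who give the uniform rate $\sqrt{\log n/(nh_n^d)}+h_n$ for the weighted kernel estimator. Their model has two mixing coefficients, $\alpha_1$ for the lifetimes and $\alpha_2$ for the censoring times. These are merged into $4\max(\alpha_1,\alpha_2)$, and the merged exponent is required to exceed at least $2d+4$. Bouhadjera and Ould-Saïd [2] treat relative error regression in the same way, with a merged exponent above 3 and a further condition tying it to the bandwidth. In such results the more slowly mixing sequence sets the condition.

Our aim is to find what is really needed from each sequence. To isolate the effect of censoring, we compare the estimator with the Nadaraya–Watson estimator of the uncensored sample. We determine, up to its boundary, the set of pairs of exponents for which the difference has the iid order. The difference is essentially a bilinear form in two independent sequences, so the mixing coefficients multiply, and either sequence can make up for the other.

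Two earlier ideas are related. Meier [18] studied the Kaplan–Meier estimator with nonrandom censoring times. A random design is also known to damp long memory in regression errors (Csörgő and Mielniczuk [6], Yang [21], Mielniczuk and Wu [19]). We know of no earlier result of the present kind for censored regression.

Section 2 defines the estimators and Section 3 states the results. Section 4 builds the examples that show sharpness. The proofs are in Section 5.

## 2. Definition of estimators

We assume $0\le Y_i\le\tau$ for a constant $\tau>0$, and we set $0/0=0$. The left-continuous Kaplan–Meier estimator of the censoring survival function is
$$\bar G_n(t)=\prod_{s<t}\Big(1-\frac{\#\{i\le n:Y_i>s,\ C_i=s\}}{\#\{i\le n:Y_i>s,\ C_i\ge s\}}\Big).\tag{1}$$
It depends only on the $(T_i,\delta_i)$. For a kernel $K$ and a bandwidth $h_n$, put
$$K_i(x)=K\Big(\frac{x-X_i}{h_n}\Big),\qquad \Sigma_n(x)=\sum_{i\le n}K_i(x),\qquad W_i=\frac{\delta_i}{\bar G_n(T_i)}.$$
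The estimator of [13] and its complete-data counterpart are
$$m_n(x)=\frac{\sum_{i\le n}K_i(x)W_iT_i}{\Sigma_n(x)},\qquad m_n^\circ(x)=\frac{\sum_{i\le n}K_i(x)Y_i}{\Sigma_n(x)}.$$
We fix a compact set $\mathcal C\subset\mathbb R^d$ with nonempty interior and a bounded open set $\mathcal O\supset\mathcal C$, and use the maximum norm on $\mathbb R^d$. The censoring error and the target rate are
$$D_n=\sup_{x\in\mathcal C}|m_n(x)-m_n^\circ(x)|,\qquad \zeta_n=\sqrt{\frac{\log n}{nh_n^d}}.$$

For two σ-fields, let $\alpha(\mathcal A,\mathcal B)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, over $A\in\mathcal A$ and $B\in\mathcal B$. We put
$$\alpha_1(k)=\sup_j\alpha\big(\sigma(Z_i,i\le j),\ \sigma(Z_i,i\ge j+k)\big),$$
and define $\alpha_2(k)$ in the same way from $(C_i)$.

## 3. Assumptions and main results

**A1)** $nh_n^d=n^{a+o(1)}$ for some $a\in(0,1)$. We write $b=1-a$.

**A2)** $K:\mathbb R^d\to[0,1]$ is Lipschitz, vanishes outside $[-1,1]^d$, and $K(0)>0$. Moreover $K(u)=\mu\{t:t\le u\}$ for a finite signed measure $\mu$, the order being coordinatewise.

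**A3)** On $\mathcal O$, $X_1$ has a density bounded away from $0$ and $\infty$. On $\mathcal O^2$, the pairs $(X_i,X_l)$, $i\ne l$, have uniformly bounded densities.

**A4)** $\alpha_1(k)=O(k^{-\nu_1})$ with $\nu_1>0$. Either $(C_i)$ is strictly stationary with marginal law $G$ and $\alpha_2(k)=O(k^{-\nu_2})$, $\nu_2>0$, or it is arbitrary, in which case we put $\nu_2=0$.

**A5)** $\liminf_n n^{-1}\#\{i\le n:C_i\ge\tau\}>0$ a.s.

The last assumption is used only where it is mentioned.

**A6)** $\mathbb P(Y_1=\tau)>0$.

**Remark 3.1** *The last part of A2 holds for smooth kernels and for products of univariate Lipschitz kernels with compact support. This class is narrower than that of [13]. For $\nu_2>0$, A5 means $\mathbb P(C_1\ge\tau)>0$. Assumption A6 holds when $Y_i$ is a lifetime cut at a horizon $\tau$ that it can reach, so that $m$ is a restricted mean survival time.*

**Theorem 3.1** *Under A1–A5, if $\nu_2>1$, then $D_n=O_{\mathbb P}(\zeta_n)$. If in addition A6 holds or $\nu_1>1/a-1$, then $D_n=O(\zeta_n)$ a.s.*

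**Theorem 3.2** *Under A1–A6, if $0\le\nu_2\le1$ and*
$$\nu_1+\nu_2>\frac2a-1,\qquad \nu_1+2\nu_2>2,\tag{2}$$
*then $D_n=O(\zeta_n)$ a.s.*

**Theorem 3.3** *Let $h_n$ and $K$ satisfy A1 and A2, and let $\nu_1>0$ and $0\le\nu_2<1$.*

*(a) There are stationary sequences satisfying A3–A5, with absolutely continuous $Y_i$ and $C_i$, such that for some $\varepsilon>0$*
$$\limsup_n\ \mathbb P(D_n>n^\varepsilon\zeta_n)>0.\tag{3}$$

*(b) If one of the inequalities (2) is strictly reversed, there are stationary sequences satisfying A3–A6 and (3), in which the $Y_i$ are iid and independent of $(X_i)$.*

**Corollary 3.1** *Let $m$ be Lipschitz on $\mathcal O$. Suppose that $\nu_1>\max(2,2/a-1)$, or that the errors are martingale differences, in the sense that $\mathbb E(Y_i\mid X_i,Z_1,\dots,Z_{i-1})=m(X_i)$. Then Theorems 3.1 and 3.2 hold for $\sup_{\mathcal C}|m_n-m|$ in place of $D_n$, with the rate $\zeta_n+h_n$.*

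**Remark 3.2** *Take $h_n=(\log n/n)^{1/(d+2)}$, so that $a=2/(d+2)$ and (2) reduces to $\nu_1+\nu_2>d+1$. Under A1–A5 and for Lipschitz $m$, we get $\sup_{\mathcal C}|m_n-m|=O((\log n/n)^{1/(d+2)})$ a.s. in each of the following cases.*

| Lifetimes | Errors | Condition |
|---|---|---|
| bounded | arbitrary | $\nu_1>d+1$ and $\nu_2>1$ |
| bounded | martingale differences | $\nu_1>d/2$ and $\nu_2>1$ |
| A6 | arbitrary | $\nu_1>d+1$, with no stationarity or mixing of $(C_i)$ |
| A6 | martingale differences | $\nu_2>1$ **or** $\nu_1+\nu_2>d+1$ |

*The first line is the setting of [13]. The last two lines are sharp up to the boundary, because $m_n^\circ$ attains the rate in the model of Theorem 3.3(b).*

**Remark 3.3** *Theorem 3.2 is false for the estimator that uses the true censoring law, which is the intermediate step in [2, 13]. Let $Y_i>0$ and let $\Theta$ be uniform on $\{1/3,2/3\}$. Given $\Theta$, let the $C_i$ be iid, equal to $\tau$ with probability $\Theta$ and to $0$ otherwise. That estimator is then $(2\Theta+o(1))\,m_n$.*

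**Remark 3.4** *We do not decide the boundary cases, nor whether the extra condition for the almost sure part of Theorem 3.1 is needed. Theorem 3.3 concerns the estimator $m_n$ and is not a minimax bound.*

## 4. Examples study

We now build the models of Theorem 3.3. In both, the two sequences occasionally freeze at the same time. Markov chains with long holding times are a classical source of counterexamples under mixing; see Doukhan *et al.* [8].

An *$(L,\pi)$-chain* is the following stationary Markov chain. At each time it is refreshed with probability $1/L$, and otherwise it keeps its state. When refreshed, it becomes *active* with probability $\pi$, taking a uniformly chosen label from a finite set, and inactive otherwise. A *spell* is the time from one refresh until the next. After $k$ steps the chain has been refreshed except with probability at most $e^{-k/L}$. Its mixing coefficient is therefore at most $2\pi e^{-k/L}$.

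Choose integers $n_1<n_2<\cdots$, with $n_1$ large, growing so fast that $\omega_j=1/\log n_j$ satisfies
$$\sum_j\omega_j^{1/2}\le\tfrac12,\qquad n_j\sum_{k>j}\omega_k\to0.\tag{4}$$
Put $L_j=\lceil n_j^\lambda\rceil$, with $\lambda>0$ specified below. For each scale $j\ge1$ take two chains, all chains being independent:

- a *data chain*, which is an $(L_j,\pi_j)$-chain with $\pi_j\le\omega_jL_j^{-\nu_1}$;
- a *censoring chain*, which is an $(L_j,\pi_j')$-chain with $\pi_j'=\omega_jL_j^{-\nu_2}$ and labels $\pm1$.

At a given time only finitely many chains are active. The *leading* chain of each kind is the active one of largest scale.

Each $Z_i$ will be a function of the data chains at time $i$ and of iid noise. Each $C_i$ will be built likewise from the censoring chains. Mixing coefficients are subadditive over independent sequences (Bradley [3], Section 5), and $\sum_j\omega_jL_j^{-\nu}e^{-k/L_j}=O(k^{-\nu})$. Hence A4 holds. In both examples $\tau=2$, and A5 follows from the ergodic theorem.

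**Example 1.** Take $0<\lambda<\min\{b,\ b/\nu_1,\ a/(1+\nu_2)\}$ and $\pi_j=\omega_j\min(L_j^{-\nu_1},h_{n_j}^d)$. Fix $x_0\in\mathcal C$ and put $y_k=2-2^{-k}$. Let the $X_i$ be iid uniform on $\mathcal O$.

Let $J_i$ be the largest $j$ such that $\|X_i-x_0\|\le h_{n_j}$ or the $j$th data chain is active at time $i$. Put $J_i=0$ if there is no such $j$. Draw $Y_i$ uniformly from $(y_{2J_i},y_{2J_i+1})$. If the leading censoring chain has scale $j$ and label $-1$, draw $C_i$ uniformly from $(y_{2j-1},y_{2j})$. In all other cases draw it uniformly from $(2,3)$.

**Example 2.** Fix $r_K>0$ such that $K\ge K(0)/2$ on $[-r_K,r_K]^d$. The labels of the $j$th data chain are $\ell_j$ disjoint cubes in $\mathcal C$ of side $r_Kh_{n_j}$, and
$$\pi_j=\omega_j\min(L_j^{-\nu_1},\ \ell_jh_{n_j}^{2d}).$$
Draw $X_i$ uniformly from the label of the leading data chain, or from $\mathcal O$ if no data chain is active. Let the $Y_i$ be iid in $[1,2]$ with an atom at 2, independent of everything else. Draw $C_i$ uniformly from $(0,1)$ if the leading censoring chain has label $-1$, and from $(2,3)$ in all other cases.

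To check A3, note that the $X_i$ are independent given the chains. The conditional density of $X_i$ at $u$ is at most a constant times
$$1+\sum_jh_{n_j}^{-d}\,\mathbf 1\{\text{the label of data chain }j\text{ at time }i\text{ contains }u\}.$$
The $j$th term has $L^2$ norm at most $\omega_j^{1/2}$. So (4) and the Cauchy–Schwarz inequality give both upper bounds in A3. The lower bound holds because, with probability at least $1/2$, no data chain is active.

There are two choices of parameters.

*Case I: $\nu_1+\nu_2<2/a-1$.* Take $\ell_j\asymp h_{n_j}^{-d}$ and
$$\frac a2<\lambda<\min\Big\{\frac1{1+\nu_1+\nu_2},\ \frac a{1+\nu_2}\Big\}.$$

*Case II: $\nu_1+\nu_2\ge2/a-1$ and $\nu_1+2\nu_2<2$.* Take $\ell_j=1$ and
$$\frac b{1-\nu_2}<\lambda<\min\Big\{\frac{2b}{\nu_1},\ \frac{1-2b}{1+\nu_2}\Big\}.$$
This is possible because $\nu_1<2(1-\nu_2)$ and $1-\nu_2>\nu_1+\nu_2-1\ge2b/a$.

## 5. Proofs

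Theorems 3.1 and 3.2 follow from seven lemmas, in which A1–A4 are in force. We treat together all sample sizes $n\in(M/2,M]$, for a large integer $M$.

A statement holds *with high probability* (whp) if it fails with probability $O(M^{-\varepsilon})$ for some $\varepsilon>0$. By the Borel–Cantelli lemma, it then holds a.s. for all large $M=2^j$. The letter $c$ denotes positive constants, and $A\lesssim B$ means $A\le(\log M)^cB$. We put $\bar h=\max_{M/2<n\le M}h_n$. Auxiliary vectors and matrices carry the Euclidean (Hilbert–Schmidt) norm unless stated otherwise.

We first recall a covariance inequality of Dehling and Philipp [7]. It is the scalar inequality combined with Grothendieck's inequality [12].

**Lemma 5.1** *Let $U,V$ be bounded random vectors in a Euclidean space, measurable for $\mathcal A$ and $\mathcal B$ respectively. With an absolute constant $c$,*
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le c\,\alpha(\mathcal A,\mathcal B)\,\|U\|_\infty\|V\|_\infty.$$
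*In particular, $\mathbb E\|\mathbb E(V\mid\mathcal A)-\mathbb EV\|\le c\,\alpha(\mathcal A,\mathcal B)\|V\|_\infty$.*

Let $(\mathcal F_i)$ be a filtration that is trivial for $i\le0$, and let $1\le q\le M$. We cut the positive integers into blocks of length $q$ and write $i\sim l$ when $i,l$ lie in the same block. For $i$ in the $j$th block, we put $\mathbb E_{(i)}=\mathbb E(\,\cdot\mid\mathcal F_{(j-2)q})$.

**Lemma 5.2** *Let $(\xi_i)$ be adapted, with $|\xi_i|\le4$, and let $V_n=\sum_{i,l\le n,\ i\sim l}|\mathbb E_{(i)}\xi_i\xi_l|$. For every $\kappa>0$ there is $c$ such that, with probability at least $1-M^{-\kappa}$, for all $n\le M$,*
$$\Big|\sum_{i\le n}(\xi_i-\mathbb E_{(i)}\xi_i)\Big|\le c\sqrt{V_n\log M}+cq\log M.$$
*If $\xi_i\ge0$, the right side may be replaced by $\frac12\sum_{i\le n}\mathbb E_{(i)}\xi_i+cq\log M$.*

**Proof of Lemma 5.2:** Let $S$ be a sum of martingale differences bounded by $B$, with total conditional variance $V$. Freedman's inequality [10] states that
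$$\mathbb P(|S|\ge x,\ V\le v)\le2\exp\{-x^2/(2v+2Bx)\}.$$
For fixed $n$, the block sums of $\xi_i-\mathbb E_{(i)}\xi_i$ over blocks of a given parity are martingale differences. For them $B=8q$ and $V\le V_n\le16M^2$. A union bound over $n$ and over $v=1,2,4,\dots$ gives the first claim. For the second, use $V_n\le4q\sum_{i\le n}\mathbb E_{(i)}\xi_i$. ∎

When $\nu_1$ is small, the kernel density estimator need not be uniformly consistent. It is nevertheless bounded below.

**Lemma 5.3** *Whp, $\Sigma_n(x)\ge c\,nh_n^d$ for all $x\in\mathcal C$ and $M/2<n\le M$.*

**Proof of Lemma 5.3:** Take $r_K$ as in Example 2, and let $s$ be the largest power of 2 not exceeding $r_Kh_n$. There are $O(\log M)$ possible values of $s$, so we may fix one. It suffices to show that whp every dyadic cube $Q$ of side $s$ meeting $\mathcal C$ is visited at least $cMs^d$ times by $X_i$, $i\le M/2$. There are at most $M$ such cubes.

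Put $\gamma=a\min(1,\nu_1)/3$ and fix an integer $r_0>1/\gamma$. Let $w=s^{-d}$ and $k=\lfloor M/(2\cdot3^{r_0}w)\rfloor=M^{a+o(1)}$.

By A3, the number of visits to $Q$ in a stretch of $w$ consecutive times has mean bounded below and second moment bounded above. So the stretch contains a visit with probability at least some $2c_1>0$. Call $Q$ *deficient* in an interval made of $k$ stretches if fewer than $c_1k$ of them contain a visit. By Chebyshev's inequality, this has probability at most
$$ck^{-1}\sum_{j\le k}j^{-\nu_1}\le M^{-2\gamma}.$$

For an interval $I$ of length $kw$, let $S(I)$ be the set of cubes deficient in $I$. For $I$ of length $3^{r+1}kw$, put $S(I)=S(I')\cap S(I'')$, where $I'$ and $I''$ are the first and last thirds of $I$. Let $s_r=M^{1-r\gamma}$, and let $p_r=\mathbb P(|S(I)|>s_r)$ for $I$ of length $3^rkw$. Then $p_0=0$.

Let $U$ be the indicator vector of $S(I')$ if $|S(I')|\le s_r$, and $0$ otherwise. Define $V$ likewise from $I''$. Both have norm at most $\sqrt{s_r}$. The coordinates of $\mathbb EU$ sum to at most $s_r$, and those of $\mathbb EV$ are at most $M^{-2\gamma}$. Since $\alpha_1(kw)\le M^{-2\gamma}$, Lemma 5.1 gives
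$$\mathbb E\langle U,V\rangle\le cs_rM^{-2\gamma}.$$
Markov's inequality then yields $p_{r+1}\le2p_r+cM^{-\gamma}$.

As $s_{r_0}<1$, the set $S([1,3^{r_0}kw])$ is empty whp. Every cube is then non-deficient in some subinterval, so it has at least $c_1k\ge cMs^d$ visits. ∎

We now discretize. The quantiles of $Y_1$ of orders $j/M^4$, $1\le j\le M^4$, split $\mathbb R$ into singletons and open intervals. Each open cell has probability at most $M^{-4}$ under the law of $Y_1$. Number the cells $1,2,\dots$ from the left, and let $y^*$ be the number of the cell containing $y$.

Let $\Omega_M$ be the event that no open cell contains both a $Y_i$ and a $C_l$ with $i,l\le M$. By independence, $\mathbb P(\Omega_M)\ge1-M^{-2}$. On $\Omega_M$, the $\delta_i$ and $W_i$ are unchanged when they are computed from the $(Y_i^*,C_i^*)$. Indeed, the factors of (1) telescope within any cell that contains no $Y_i$.

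Write $z=(u,y)$, and let $[u]$ be $u$ rounded to the grid $M^{-3}\mathbb Z^d$. Let $x$ range over an $M^{-3}$-net of $\mathcal C$ of polynomial size, and let $h$ range over $\{h_n:M/2<n\le M\}$. Put $k_{h,x}(z)=K((x-[u])/h)$. For each $x'\in\mathcal C$ there is a net point $x$ with
$$|K_i(x')-k_{h_n,x}(Z_i)|\le cM^{-2}\quad\text{for all }i.\tag{5}$$

We use three families of functions $f(z,v)$, where $v$ stands for a censoring time and $s$ is $0$ or a cell number. Each $f$ has an envelope $k_f(z)\in[0,1]$, with $|f|\le k_f$.

- $\mathcal H_0$ consists of $\mathbf 1\{y^*>s,\ v^*\ge s\}$ and $\mathbf 1\{s<y^*\le v^*\}$, with $k_f=\mathbf 1\{y^*>s\}$.
- $\mathcal H_1$ consists of $\tau^{-1}y\,k_{h,x}(z)\mathbf 1\{s<y^*\le v^*\}$, with $k_f=k_{h,x}$.
- $\mathcal H_2$ consists of $\tau^{-1}(y-m(u))\,k_{h,x}(z)$, with $k_f=k_{h,x}$.

These families have polynomial size, so Lemma 5.2 can be applied to all their members at once. For a probability measure $\Gamma$ on $\mathbb R$, put
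$$S_n(f,\Gamma)=\sum_{i\le n}\Big\{f(Z_i,C_i)-\int f(Z_i,v)\,\Gamma(dv)\Big\},\qquad N_n(f)=\sum_{i\le n}k_f(Z_i).$$

The next lemma separates the two variables. It uses the dyadic decomposition familiar from empirical distribution functions (see Rio [20], Chapter 7).

**Lemma 5.4** *For each family there are vector-valued maps $\phi,\psi$, not depending on $f$, and matrices $A_f$, such that $f(z,v)=\phi(z)^\top A_f\psi(v)$ and*
$$\|\phi\|_\infty+\|\psi\|_\infty+\|A_f\|_{\rm op}\lesssim1,\qquad\|A_f^\top\phi(z)\|\lesssim k_f(z).$$

**Proof of Lemma 5.4:** Embed the cell numbers in a dyadic grid of polynomial size. Do the same with the values of $[u]$ in a fixed cube containing $\mathcal O$. Let $e(z)$ be the vector of indicators of all dyadic boxes, evaluated at $([u],y^*)$, and set it to zero outside that cube. For $\mathcal H_0$, use $y^*$ only. Define $e'(v)$ likewise from $v^*$. These vectors have norm $\lesssim1$.

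An orthant is a disjoint union of $\lesssim1$ dyadic boxes, so its indicator is $\langle\theta,e\rangle$ with $\|\theta\|\lesssim1$. The same holds for $k_{h,x}\mathbf 1\{y^*>s\}$, because
$$k_{h,x}(z)=\int\mathbf 1\{[u]\le x-ht\}\,\mu(dt).$$
Next, let $I^-$ and $I^+$ be the two halves of a dyadic interval $I$. Then
$$\mathbf 1\{y^*\le v^*\}=\sum_j\mathbf 1\{y^*=j\}\mathbf 1\{v^*=j\}+\sum_I\mathbf 1\{y^*\in I^-\}\mathbf 1\{v^*\in I^+\},$$
which is an inner product of two vectors of norm $\lesssim1$.

Thus each $f$ has the form
$$f(z,v)=\langle\theta,e(z)\rangle\,\langle\theta',e'(v)\rangle\,\langle\beta(z),\beta'(v)\rangle,\qquad0\le\langle\theta,e(z)\rangle\le k_f(z),$$
where the factor $y/\tau$ or $(y-m(u))/\tau$ is included in $\beta$. Take $\phi=e\otimes\beta$, $\psi=e'\otimes\beta'$ and $A_f=(\theta\theta'^\top)\otimes\mathrm{Id}$. The two types of function in $\mathcal H_0$ are combined by a direct sum. ∎

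**Lemma 5.5** *Let $\nu_2>1$. There is $\varepsilon>0$ such that whp, for all $n\le M$,*
$$|S_n(f,G)|\le c\sqrt{N_n(f)\log M}+M^{a/2-\varepsilon},\qquad f\in\mathcal H_1,\tag{6}$$
$$|S_n(f,G)|\le c\sqrt{N_n(f)\log M}+M^{a/2-\varepsilon}+M^{-a/2-\varepsilon}N_M(f),\qquad f\in\mathcal H_0.\tag{7}$$

**Proof of Lemma 5.5:** We work conditionally on $(Z_i)$, with expectation $\mathbb E^Z$. We form blocks only from the times at which the summands can be nonzero. Take $q=\lceil M^\vartheta\rceil$ with $a/(2\nu_2)<\vartheta<a/2$.

For a set $I=\{t_1<t_2<\cdots\}\subset[1,M]$, let $\mathcal F_i=\sigma(C_1,\dots,C_{t_i})$ and $\psi_i=\psi(C_{t_i})-\mathbb E\psi(C_1)$. Put
$$R_I=\sum_i\|\mathbb E_{(i)}\psi_i\|+\frac1q\sum_{i\sim l}\|\mathbb E_{(i)}\psi_i\psi_l^\top-\mathbb E^Z\psi_i\psi_l^\top\|.$$
The terms from the first two blocks vanish, so Lemma 5.1 gives
$$\mathbb E^ZR_I\lesssim\sum_{i>q}\alpha_2(t_i-t_{i-q}).\tag{8}$$

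Suppose that $k_f(Z_t)=0$ for all $t\le M$ outside $I$, and let $\xi_i=\phi(Z_{t_i})^\top A_f\psi_i$. Then $|\xi_i|\le2k_f(Z_{t_i})$. Since $\alpha_2$ is summable,
$$\sum_{t_i,t_l\le n}|\mathbb E^Z\xi_i\xi_l|\le cN_n(f).$$
The variance term of Lemma 5.2 is therefore at most $cN_n(f)+(\log M)^cqR_I$. Also $\sum_i|\mathbb E_{(i)}\xi_i|\lesssim R_I$. Using $\sqrt{qR_I}\le q+R_I$, we get whp, for polynomially many pairs $(f,I)$ at once,
$$|S_n(f,G)|\le c\sqrt{N_n(f)\log M}+(\log M)^c(q+R_I).\tag{9}$$

For $\mathcal H_1$, choose $O(\bar h^{-d})$ cubes $Q\subset\mathcal O$ of side $6\bar h$, so that each $k_{h,x}$ is supported in one of them. Let $I_Q=\{t\le M:X_t\in Q\}$. By monotonicity,
$$\alpha_2(t_i-t_{i-q})\le\frac2q\sum_{q/2\le r\le q}\alpha_2(t_i-t_{i-r}).$$
Hence (8) and A3 give
$$\mathbb E\sum_QR_{I_Q}\lesssim\frac1q\sum_Q\ \sum_{\substack{t,t'\le M\\ t-t'\ge q/2}}\mathbb P(X_t\in Q,X_{t'}\in Q)\,\alpha_2(t-t')\le cM\bar h^dq^{-\nu_2}.$$
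The right side is $M^{a-\vartheta\nu_2+o(1)}$, and $a-\vartheta\nu_2<a/2$. Markov's inequality and (9) prove (6).

For $\mathcal H_0$, the sets $I_s=\{t\le M:Y_t^*>s\}$ are nested. For each $j$, keep the largest one with at most $2^j$ elements. This keeps $O(\log M)$ sets, and every nonempty $I_s$ lies in a kept set of at most twice its size. By (8), $\mathbb E^ZR_I\lesssim|I|q^{-\nu_2}$. Markov's inequality and (9) prove (7). ∎

The next lemma is the step in which the mixing coefficients multiply. Put $\nu=\nu_1+\nu_2$ and $\phi_i=\phi(Z_i)-\mathbb E\phi(Z_1)$. Put $\psi_i=\psi(C_i)-\mathbb E\psi(C_1)$ if $\nu_2>0$, and $\psi_i=\psi(C_i)$ if $\nu_2=0$. Let $\hat G_n$ be the empirical law of $C_1,\dots,C_n$.

**Lemma 5.6** *Let $0\le\nu_2\le1$. For one of the three families, let $p\le1$ satisfy $\mathbb Ek_f(Z_1)\le p$ and $\mathbb Ek_f(Z_i)k_f(Z_l)\le p^2$ for all $f$ and all $i\ne l$. Put*
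$$\sigma^2=\sum_{r=1}^M\min(p^2,r^{-\nu_1})\,r^{-\nu_2}.$$
*There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\lesssim M^{1/(1+\nu)}+\sigma\sqrt M$ such that, for all $f$ and all $n\le M$,*
$$\Big|\sum_{i\le n}\phi_i^\top A_f\psi_i\Big|\le c\sqrt{N_n(f)\log M}+\Xi.\tag{10}$$
*A bound of the same form holds for $|S_n(f,\hat G_n)|$, $M/2<n\le M$.*

**Proof of Lemma 5.6:** Take $q=\lceil M^{1/(1+\nu)}\rceil$, so that $Mq^{-\nu}\le q$. Let $\mathcal F_i=\sigma(Z_l,C_l:l\le i)$ and $\xi_i=\phi_i^\top A_f\psi_i$. Then $|\xi_i|\le2(k_f(Z_i)+p)$.

Since the two sequences are independent,
$$\mathbb E_{(i)}\xi_i=(\mathbb E_{(i)}\phi_i)^\top A_f\,(\mathbb E_{(i)}\psi_i),$$
and the two conditional means are independent. Lemma 5.1 gives
$$\mathbb E\sum_{i\le M}\max_f|\mathbb E_{(i)}\xi_i|\lesssim Mq^{-\nu_1}q^{-\nu_2}\le q.\tag{11}$$
Here and below, the bounds on the censoring side are trivial when $\nu_2=0$.

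We turn to $V_n$. Its diagonal part is at most $8\sum_{i\le n}\mathbb E_{(i)}k_f(Z_i)+8Mp^2$. By the second part of Lemma 5.2, outside an event of probability $M^{-1}$, this is at most
$$16N_n(f)+cq\log M+8M\sigma^2\quad\text{for all }f\text{ and }n.\tag{12}$$

For $i\sim l$ with $r=|i-l|\ge1$, put $U=\mathbb E_{(i)}\phi_i\phi_l^\top$ and $V=\mathbb E_{(i)}\psi_i\psi_l^\top$. These matrices are independent, and
$$\mathbb E_{(i)}\xi_i\xi_l=\langle A_f^\top UA_f,\ V\rangle.$$
Lemma 5.1 gives $\mathbb E\|U-\mathbb EU\|\lesssim q^{-\nu_1}$. By conditioning on the earlier of the two times, it also gives $\|\mathbb EU\|\lesssim r^{-\nu_1}$. In the same way,
$$\mathbb E\|V\|\le\|\mathbb EV\|+\mathbb E\|V-\mathbb EV\|\lesssim r^{-\nu_2}.$$
Moreover $A_f^\top(\mathbb EU)A_f$ is the cross-covariance of $A_f^\top\phi(Z_i)$ and $A_f^\top\phi(Z_l)$. By Lemma 5.4 its norm is $\lesssim p^2$. Since $\nu_2\le1$, it follows that
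$$\mathbb E\sum_{\substack{i,l\le M\\ i\sim l,\ i\ne l}}\max_f|\mathbb E_{(i)}\xi_i\xi_l|\lesssim M\sum_{r\le q}\{\min(p^2,r^{-\nu_1})+q^{-\nu_1}\}r^{-\nu_2}\lesssim M\sigma^2+q^2.\tag{13}$$
Lemma 5.2 and (11)–(13) give (10) outside an event of probability $2/M$. On that event we add $4M$ to $\Xi$.

For the last claim we use an averaging device in the spirit of Hoeffding [15]. We have
$$S_n(f,\hat G_n)=\sum_{i\le n}\phi_i^\top A_f\psi_i-\frac1n\sum_{|s|<n}\ \sum_{\substack{i,l\le n\\ l-i=s}}\phi_i^\top A_f\psi_l.$$
Each inner sum has the form (10), with one sequence shifted by $|s|$, and it involves only $Z_1,\dots,Z_n$. The shifted pair satisfies our assumptions with the same constants. So the inner sum is at most $c\sqrt{N_n(f)\log M}+\Xi_s$ in absolute value, with the same bound on $\mathbb E\Xi_s$. The variable $\Xi_0+(2/M)\sum_{|s|<M}\Xi_s$ then has the required properties. ∎

The last lemma is deterministic. It controls the Kaplan–Meier weights up to the largest observation. Put
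$$\Delta_\varepsilon(r)=\sqrt{r\log M}+M^{a/2-\varepsilon}+rM^{-a/2-\varepsilon}.$$

**Lemma 5.7** *Let $0<\varepsilon<a/4$ and $M/2<n\le M$. Let $\Gamma[\tau,\infty)\ge g_0>0$, and put $g(s)=\Gamma\{v:v^*\ge s\}$. Suppose that $\Omega_M$ occurs and that*
$$|S_n(f,\Gamma)|\le c_0\,\Delta_{2\varepsilon}(N_n(f))\tag{14}$$
*for all $f\in\mathcal H_0$. Then, for $M$ large and all $x$,*
$$\sum_{i\le n}K_i(x)\Big|W_i-\frac{\delta_i}{g(Y_i^*)}\Big|\le c\,\Delta_\varepsilon(\Sigma_n(x)).$$
*The constant $c$ and the threshold for $M$ depend only on $a,\varepsilon,c_0,g_0$.*

**Proof of Lemma 5.7:** Counting over $i\le n$, put
$$\rho(s)=\#\{Y_i^*>s\},\quad R(s)=\#\{Y_i^*>s,\ C_i^*\ge s\},\quad H(s)=\#\{Y_i^*>s,\ C_i^*=s\}.$$
Then $W_i=\delta_i/\hat g(Y_i^*)$, where $\hat g(t)=\prod_{1\le s<t}(1-H(s)/R(s))$. Let $B(s)=S_n(\mathbf 1\{s\le v^*<y^*\},\Gamma)$. This indicator is a difference of two members of $\mathcal H_0$, so (14) gives
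$$|R(s)-\rho(s)g(s)|+|B(s)|\le c\,\Delta_{2\varepsilon}(\rho(s)).\tag{15}$$
Put $\rho_0=M^{a/2-\varepsilon}$ and
$$\eta(r)=\sqrt{\frac{\log M}r}+\frac{M^{a/2-2\varepsilon}}r+M^{-a/2-\varepsilon}.$$
The function $\eta$ decreases, $\eta(\rho_0)\to0$, and for $1\le r\le M$,
$$\frac{\Delta_{2\varepsilon}(r)}r+\int_r^M\frac{\Delta_{2\varepsilon}(w)}{w^2}\,dw\le c\,\eta(r).\tag{16}$$

Let $t$ satisfy $\rho(t-1)\ge\rho_0$, so that $t\le\tau^*$. For $s<t$, (15) gives $g_0\rho(s)/2\le R(s)\le\rho(s)$. With $\chi(s)=1-g(s+1)/g(s)$, we have
$$\frac{H(s)}{R(s)}-\chi(s)=\frac{B(s)-B(s+1)}{R(s)}+\chi(s)\,\frac{\rho(s)g(s)-R(s)}{R(s)}.$$
Sum this over $1\le s<t$. For the second term, use $\sum_{s<t}\chi(s)\le1/g_0$. For the first, sum by parts and use
$$|B(s)|\Big(\frac1{R(s)}-\frac1{R(s-1)}\Big)\le c\int_{R(s)}^{R(s-1)}\frac{\Delta_{2\varepsilon}(w)}{w^2}\,dw.$$
By (15) and (16), the sum and all its partial sums are at most $c\,\eta(\rho(t-1))$ in absolute value.

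The telescoping identity for a difference of products (the Duhamel equation, see [11]) reads
$$\hat g(t)-g(t)=\sum_{1\le s<t}\hat g(s)\,\frac{g(t)}{g(s+1)}\Big(\chi(s)-\frac{H(s)}{R(s)}\Big).$$
The coefficients are products of two monotone sequences in $[0,1]$. Another summation by parts gives
$$|\hat g(t)-g(t)|\le c\,\eta(\rho(t-1)).$$
In particular $\hat g(t)\ge g_0/2$.

Let $\rho_i=\#\{l\le n:Y_l^*\ge Y_i^*\}$ for $1\le i\le n$. If $\rho_i\ge\rho_0$, we have shown that $|W_i-\delta_i/g(Y_i^*)|\le c\,\eta(\rho_i)$. The $j$th smallest $\rho_i$ is at least $j$, so $\sum_i1/\rho_i\le1+\log M$. Splitting according to whether $\rho_i\le\Sigma_n(x)$ also gives
$$\sum_iK_i(x)\rho_i^{-1/2}\le3\sqrt{\Sigma_n(x)}.$$
Hence these indices contribute at most $c\,\Delta_\varepsilon(\Sigma_n(x))$.

Now let $t$ be the largest integer with $\rho(t-1)\ge\rho_0$. The remaining indices are those with $Y_i^*>t$, and there are fewer than $\rho_0$ of them. As long as $\hat g(s+1)>0$,
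$$\frac{R(s)}{\hat g(s)}=\frac{R(s+1)}{\hat g(s+1)}+\sum_{Y_i^*=s+1}W_i.$$
Since $\hat g$ is positive at every uncensored value, the remaining indices have total weight at most $R(t)/\hat g(t)\le c\rho_0$. They therefore contribute at most $c\rho_0$. ∎

**Proof of Theorem 3.1:** We first show that $D_n\le c\zeta_n$ whenever $\Omega_M$ and the conclusion of Lemma 5.3 hold, $\Gamma[\tau,\infty)\ge g_0$, and (14) holds on $\mathcal H_0\cup\mathcal H_1$.

For $y\le\tau$, the function $1/g(y^*)$ is a combination of the indicators $\mathbf 1\{y^*>s\}$, with nonnegative coefficients of sum at most $1/g_0$. So (14) on $\mathcal H_1$ and (5) give
$$\Big|\sum_{i\le n}K_i(x)Y_i\,\frac{\delta_i-g(Y_i^*)}{g(Y_i^*)}\Big|\le c\,\Delta_\varepsilon(\Sigma_n(x)),\qquad x\in\mathcal C.$$
Adding the bound of Lemma 5.7, and then using Lemma 5.3 and A1, we obtain
$$D_n\le c\sup_{x\in\mathcal C}\frac{\Delta_\varepsilon(\Sigma_n(x))}{\Sigma_n(x)}\le c\zeta_n.\tag{17}$$

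Now take $\Gamma=G$. By Lemma 5.5, with $\varepsilon$ decreased, it remains to check that
$$N_M(f)\le cN_n(f)+cM^a,\qquad f\in\mathcal H_0.\tag{18}$$
This is trivial for $n=M$, which proves the statement in probability.

Under A6, the ergodic theorem gives a.s., for large $n$ and all $s<\tau^*$,
$$N_n(f)\ge\#\{i\le n:Y_i=\tau\}\ge cn.\tag{19}$$
For $s\ge\tau^*$, both $N_M(f)$ and $S_n(f,\Gamma)$ vanish. Hence (18) holds.

Finally, let $\nu_1>1/a-1$. Then $q=\lceil M^{1/(1+\nu_1)}\rceil$ is polynomially smaller than $M^a$. Put $\xi_i=k_f(Z_i)$, which has the form $\langle\theta,e(Z_i)\rangle$ as in Lemma 5.4. Lemma 5.1 gives
$$\mathbb E\max_f\sum_{i\le M}|\mathbb E_{(i)}\xi_i-\mathbb E\xi_i|\lesssim Mq^{-\nu_1}\le q.$$
By the second part of Lemma 5.2, whp, for all $f\in\mathcal H_0$ and all $n\le M$,
$$|N_n(f)-n\mathbb E\xi_1|\le\tfrac12n\mathbb E\xi_1+M^a.$$
This implies (18) for $n>M/2$. ∎

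**Proof of Theorem 3.2:** We use (17) with $\Gamma=\hat G_n$. By A5, there is a.s. some $g_0>0$ that works for all large $n$. It remains to verify (14).

For $\mathcal H_1$, A3 allows $p=c\bar h^d=M^{-b+o(1)}$ in Lemma 5.6. By the second inequality in (2), there is $\vartheta\in(1/2,1)$ with $(1-\vartheta)\nu_1+\nu_2>1$. Then
$$\sigma^2\le p^{2\vartheta}\sum_rr^{-(1-\vartheta)\nu_1-\nu_2}\le cp^{2\vartheta},$$
so that
$$\mathbb E\Xi\lesssim M^{1/(1+\nu)}+M^{1/2-b\vartheta+o(1)}.\tag{20}$$
Both exponents are below $a/2$, the first by the first inequality in (2). Markov's inequality gives (14) on $\mathcal H_1$ whp, for small $\varepsilon$.

For $\mathcal H_0$, take $p=1$. Since $\nu>1$, $\sigma$ is bounded. So whp $|S_n(f,\hat G_n)|\le M^{1/2+\varepsilon}$ for all $f$ and $n$. By (19), this implies (14) as soon as $3\varepsilon<b/2$. ∎

**Proof of Corollary 3.1:** We have $|m(X_i)-m(x)|\le ch_n$ whenever $K_i(x)>0$. By (5) and Lemma 5.3, it is enough to show that whp
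$$\Big|\sum_{i\le n}f(Z_i)\Big|\le c\,\Delta_\varepsilon(N_n(f)),\qquad f\in\mathcal H_2,\ n\le M.$$
Note that $\mathbb Ef(Z_1)=0$. If $\nu_1>\max(2,2/a-1)$, apply (10) and (20) with $\nu_2=0$.

For martingale difference errors, apply Lemma 5.2 with $q=1$ to $f(Z_i)$ and to $k_f(Z_i)$. Then $\mathbb E_{(i)}f(Z_i)=0$, and whp
$$V_n\le\sum_{i\le n}\mathbb E_{(i)}k_f(Z_i)\le2N_n(f)+c\log M,$$
which gives the bound. ∎

**Proof of Theorem 3.3:** We take $n=n_j\to\infty$ and write $L,\pi,\pi'$ for the parameters of scale $j$. Cut $[1,n]$ into intervals of length $2L$. Call such an interval a *coincidence* if both chains of scale $j$ are refreshed in its first half, and are active without a refresh throughout its second half.

These events are independent and have probability of order $\pi\pi'$. To each coincidence we attach the two spells that contain its second half. Distinct coincidences have distinct spells. In every case, the choice of $\lambda$ makes $\Lambda_n=n\pi\pi'/L$ tend to infinity. By (4), the following hold with probability tending to one:

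- there are at least $c\Lambda_n$ coincidences;
- no chain of a larger scale is active during $[1,n]$;
- no spell of scale $j$ has more than $L\log^2n$ points in $[1,n]$.

Let $\sigma_k=\pm1$ be the labels of the active spells of the $j$th censoring chain. Let $\mathcal G$ be generated by all the other randomness. For $\mathcal G$-measurable coefficients $\beta_k$, the sum $S=\beta_0+\sum_{k\ge1}\beta_k\sigma_k$ satisfies $\mathbb E(S^4\mid\mathcal G)\le3\,\mathbb E(S^2\mid\mathcal G)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\Big(S^2\ge\tfrac14\sum_{k\ge1}\beta_k^2\ \Big|\ \mathcal G\Big)\ge\frac3{16}.\tag{21}$$

*(a)* Use Example 1, where $\Lambda_n=n^{a-\lambda(1+\nu_2)+o(1)}$. Let $\mathcal T=\{i\le n:J_i=j\}$. With probability tending to one, no $J_i$ with $i\le n$ exceeds $j$, so $\mathcal T$ contains every $i$ with $K_i(x_0)>0$. Also with probability tending to one, $|\mathcal T|\le nh_n^d\log n$ and $m_n^\circ(x_0)\ge1$.

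The $X_i$ are independent of the chains, and $Lh_n^d\log^2n\to0$. So, with probability tending to one, at least half of the coincidences have $K_i(x_0)=0$ for every $i\le n$ in their censoring spell.

For an uncensored $i\in\mathcal T$, the product (1) telescopes to
$$\bar G_n(Y_i)=\bar G_n(y_{2j-1})\,\frac{\sum_{l\in\mathcal T}\delta_l}{\#\{l\in\mathcal T:C_l>y_{2j-1}\}}.$$
Only the sum in the numerator depends on the labels $\sigma_k$. Hence there is a $\mathcal G$-measurable $\theta$ such that, whenever that sum is nonzero,
$$m_n(x_0)-m_n^\circ(x_0)=\frac S{\sum_{i\in\mathcal T}\delta_i},\qquad S=\sum_{i\in\mathcal T}\{\theta K_i(x_0)Y_i-m_n^\circ(x_0)\}\,\delta_i.$$
For $i\in\mathcal T$ in the $k$th active censoring spell, $\delta_i=(1+\sigma_k)/2$. Thus $S$ has the form used in (21), with at least $c\Lambda_n$ coefficients $\beta_k\le-L/2$. With probability at least $3/16-o(1)$,
$$D_n\ge\frac{cL\sqrt{\Lambda_n}}{nh_n^d\log n}=n^{-a/2+\lambda(1-\nu_2)/2+o(1)}.$$
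This proves (3).

*(b)* Use Example 2. Let $x$ be the centre of the cube that labels the data spell of the first coincidence.

We claim that $\Sigma_n(x)\le nh_n^d\log n$ with probability tending to one. In Case II the point $x$ is nonrandom, and the claim follows from A3. In Case I that data spell contributes at most $L\log^2n\le nh_n^d$. Given the refresh times, the activity of the chains and the $X_i$ outside that spell, $x$ is uniform over $\ell_j\asymp h_n^{-d}$ centres. Each $X_i$ is within $h_n$ of a bounded number of these centres. So the other times contribute $O(nh_n^d)$ in mean, and the claim follows.

Put $w_i=K_i(x)Y_i$, and let $\bar w$ and $\bar\delta$ denote sample means. In this example $\bar G_n(Y_i)=\bar\delta$. Whenever $\bar\delta>0$,
$$m_n(x)-m_n^\circ(x)=\frac S{\bar\delta\,\Sigma_n(x)},\qquad S=\sum_{i\le n}(w_i-\bar w)\delta_i.$$
Again $S$ has the form used in (21). Every coincidence whose data spell is labelled by the cube centred at $x$ gives a coefficient
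$$\beta_k\ge\tfrac14K(0)L-Lh_n^d\log^3n\ge cL.$$

In Case I there is at least one such coefficient, and $L^2=n^{2\lambda+o(1)}$ with $2\lambda>a$. In Case II there are at least $c\Lambda_n$ of them, and
$$L^2\Lambda_n=n^{1-2b+\lambda(1-\nu_2)+o(1)},\qquad 1-2b+\lambda(1-\nu_2)>a.$$
In both cases, (21) gives $|S|\ge n^{a/2+2\varepsilon}$ for some $\varepsilon>0$, with probability at least $3/16-o(1)$. Since $\bar\delta\,\Sigma_n(x)\le nh_n^d\log n$, (3) follows. ∎
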